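# Value iteration for two-arm response adaptive designs: an elementary proof of average reward optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

An elementary proof is given of the optimality theorem of Yi and Wang (2023) for two-arm response adaptive designs with allocation probabilities bounded away from zero and one. The state is any summary of the data that ignores the order of the subjects, as the usual sufficient statistics do. For every bounded starting function, the value iteration policy is shown to be optimal, and its average reward converges almost surely to the optimal value. When the treatments differ, the allocation proportion converges to the optimal one. When they are equal, the stated limit 1/2 can fail under exact maximization, and it is proved when near ties are settled by a fair coin. The proof consists of one identity, a telescoping sum and the strong law for independent variables.

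*MSC:* 62L05, 62P10

*Keywords:* Average reward criterion; Commuting transitions; Markov decision process; Response adaptive design; Value iteration

## 1. Introduction

A clinical trial must produce a reliable comparison for future patients while caring for those who take part in it. Response adaptive designs (RADs) address both duties by shifting the randomization toward the treatment that has performed better so far. Familiar examples are the Bayesian rule of Thompson (1933), the play-the-winner rule of Zelen (1969) and the doubly adaptive biased coin designs studied by Hu and Zhang (2004). Robertson et al. (2023) review the field.

Several authors have treated the choice of a RAD as a control problem. Cheng and Berry (2007) optimized Bayesian designs with restricted allocation probabilities. Yi (2013) described a binary trial as a Markov process of sufficient statistics, and Baas et al. (2024) added constraints on operating characteristics. Yi and Wang (2023) considered the average reward criterion. Their main result, Theorem 3.3, states that the value iteration policy is optimal and that its average reward and allocation proportion converge almost surely. The argument they outline belongs to the ergodic theory of controlled Markov processes (see Hernández-Lerma (1987)). It combines a variation bound, a span contraction, a fixed point theorem, a locally stationary approximation and the consistency of estimators (Yi and Wang (2007)). We know of no other proof.

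Our objective is to prove the theorem without any of these tools. Observing one subject on each treatment leads to the same sufficient statistic in either order. From this fact we show that the difference between the two action values converges uniformly to the difference between the mean rewards. If the treatments differ, the policy is therefore eventually a coin with a fixed bias, and the strong law finishes the proof. Two points of the original statement need care, and counterexamples show that neither can be ignored. The state update, for which the source gives no formula, cannot be arbitrary. Also, the limit 1/2 for equal treatments requires a rule for near ties, like the one in the source's own algorithm.

The ingredients have a history. Our recursion for the difference of action values is of the kind used by Berry (1972) for the Bernoulli bandit. The telescoping step adapts the standard maximum principle proof of the theorem of Choquet and Deny (1960), and a linear analogue of our key lemma, for commuting operators, goes back to Foguel and Weiss (1973). Venel (2015) studied the existence of values and optimal strategies under commuting transitions. None of these results is assumed here.

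Section 2 sets out the decision model. Section 3 proves the theorem, with the key lemma proved in the Appendix. Section 4 presents the counterexamples, and Section 5 concludes.

## 2. The decision model and the state of the trial

This section recalls the model of Yi and Wang (2023) and identifies the property of the state that we use.

Subjects are treated one at a time. Let $\delta_n=1$ if subject $n$ receives treatment $A$ and $\delta_n=0$ if the subject receives $B$. Given the past and the allocated treatment $j$, the response $Y_n$ has density or mass function $f_j(y)=f_j(y,\theta_j)$. A policy $\pi=\{\pi_n\}$ specifies the conditional probability $\pi_n$ that $\delta_n=1$ given the first $n-1$ allocations and responses. Fix $0<\gamma<1/2$, and let $\Pi$ be the set of policies with $\gamma\le\pi_n\le1-\gamma$ for all $n$. Write $N_A=\sum_{i\le n}\delta_i$ and $N_B=n-N_A$.

The reward $r(Y_n,\delta_n)$ has finite mean $r(j)$ on treatment $j$. Put
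$$
\Delta=r(A)-r(B),\qquad \rho=(1-\gamma)I_{\{\theta_A>\theta_B\}}+\gamma I_{\{\theta_A<\theta_B\}}+\tfrac12I_{\{\theta_A=\theta_B\}}.
$$
As this definition of $\rho$ presupposes, the larger parameter marks the better treatment, so $\Delta$ has the sign of $\theta_A-\theta_B$. The average reward is $V(\pi)=\liminf_n n^{-1}E_\pi\sum_{i\le n}r(Y_i,\delta_i)$. Since
$$
E_\pi\, r(Y_n,\delta_n)=r(B)+\Delta\,E_\pi\pi_n, \tag{1}
$$
the optimal value is $V^*=\max_{\pi\in\Pi}V(\pi)=r(B)+\rho\Delta$.

The data after $n$ subjects are summarized by a state $X_n$ in a measurable space. A response $y$ on treatment $j$ moves the state from $x$ to $b_j(x,y)$, where $b_j$ is measurable. In Yi and Wang (2023) the state is the treatment effect computed from a sufficient statistic. The factor of the likelihood that involves the parameters is a product over subjects. Hence the minimal sufficient statistic, and any estimate computed from it, does not depend on the order of the subjects. We express this as
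$$
b_B(b_A(x,y),z)=b_A(b_B(x,z),y)\quad\text{for all }x,y,z. \tag{2}
$$
For instance, (2) holds for the group sizes and totals in an exponential family, and for the two sorted samples in any model. If an estimate cannot be updated from its own value alone, the statistic from which it is computed serves as the state. Functions of the estimate are then particular functions of the state.

For bounded measurable $u$, define
$$
K_ju(x)=\int u(b_j(x,y))f_j(y)\,dy,\qquad j=A,B,
$$
with a sum in the discrete case. These operators are linear, preserve order and fix constants. By (2) and Fubini's theorem,
$$
K_AK_B=K_BK_A. \tag{3}
$$

## 3. The value iteration policy and its optimality

In this section we determine the limit of the difference between the two action values and deduce the theorem from it. The operator of Yi and Wang (2023) is
$$
Tu=\max_{\gamma\le p\le1-\gamma}\big\{p\,[r(A)+K_Au]+(1-p)\,[r(B)+K_Bu]\big\},
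$$
where the maximum is taken at each state. Let $u_0$ be any bounded measurable function and $u_n=Tu_{n-1}$. Write $sp(u)=\sup u-\inf u$ and $M=sp(u_0)$.

The policy $\pi'$ uses probability $1/2$ for the first $d$ subjects, where $d$ is fixed. For $n>d$ it takes $\pi'_n$ to be any maximizer in $Tu_{n-1}(X_{n-1})$. The coefficient of $p$ in $Tu_n$ is the *advantage*
$$
G_n=\Delta+K_Au_n-K_Bu_n .
$$
Thus $\pi'_n=1-\gamma$ if $G_{n-1}(X_{n-1})>0$, and $\pi'_n=\gamma$ if $G_{n-1}(X_{n-1})<0$.

Let $\varphi(g)=\max\{\gamma g,(1-\gamma)g\}$ and $\psi(g)=\min\{\gamma g,(1-\gamma)g\}$. Both functions increase with slope at least $\gamma$, and $\varphi(g)+\psi(g)=g$.

**Lemma 3.1.** *For all $n\ge 0$, $sp(u_n)\le M$. If (2) holds, then*
$$
G_{n+1}=K_A\varphi(G_n)+K_B\psi(G_n). \tag{4}
$$

*Proof.* The operator $T$ preserves order and sends a constant $c$ to $c+V^*$. Hence $\inf u_0\le u_n-nV^*\le\sup u_0$, which gives the first claim. Next, $Tu_n$ can be written in two ways:
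$$
u_{n+1}=r(B)+K_Bu_n+\varphi(G_n)=r(A)+K_Au_n-\psi(G_n).
$$
Apply $K_A$ to the first expression and $K_B$ to the second, and subtract. The terms in $u_n$ cancel by (3), leaving (4). ∎

**Lemma 3.2.** *Suppose that (2) holds. For every integer $L\ge0$ and every $n\ge L\lceil\gamma^{-L}\rceil$,*
$$
\sup_x|G_n(x)-\Delta|\le\frac{2M}{L+1}.
$$

The proof is in the Appendix. Let $\varepsilon_n$ be the smallest of these bounds that applies at time $n$. Then $|G_n-\Delta|\le\varepsilon_n$ and $\varepsilon_n\to0$. Moreover, $\varepsilon_n$ depends only on $n$, $\gamma$ and $M$.

Step 2 of the algorithm of Yi and Wang (2023) uses a fair coin when the two action values are within a tolerance $\zeta$. Accordingly, *the policy with tolerance $\zeta$* follows $\pi'$, except that it uses probability $1/2$ for subject $n$ whenever $|G_{n-1}(X_{n-1})|\le\zeta$.

**Theorem 3.3.** *Suppose that (2) holds. For every bounded measurable $u_0$ and every choice of maximizers,*

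*(i) $\pi'$ is optimal, that is, $V(\pi')=V^*$;*

*(ii) $n^{-1}\sum_{i=1}^n r(Y_i,\delta_i)\to V^*$ almost surely;*

*(iii) $N_A/n\to\rho$ almost surely, provided $\theta_A\ne\theta_B$.*

*For the policy with tolerance $\varepsilon_{n-1}$ at subject $n$, all three conclusions hold for all parameter values, including $\theta_A=\theta_B$. For a constant tolerance $\zeta>0$, all three hold whenever $\Delta=0$ or $|\Delta|>\zeta$.*

*Proof.* We use a standard construction of the trial (Lattimore and Szepesvári (2020, Section 4.6)). Take mutually independent variables $U_1,U_2,\ldots$, uniform on $(0,1)$, and $Z_{j1},Z_{j2},\ldots$ with distribution $f_j$, for $j=A,B$. Under a policy $\pi$, set $\delta_n=I_{\{U_n\le\pi_n\}}$ and give the $k$th subject on treatment $j$ the response $Z_{jk}$. At each stage the unused variables are independent of the past and keep their distributions, so the trial has the required law.

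By the strong law, the first $m$ rewards on treatment $j$ sum to $m\,r(j)+o(m)$ almost surely. Since $N_A,N_B\le n$, every policy satisfies
$$
\frac1n\sum_{i=1}^n r(Y_i,\delta_i)=r(B)+\Delta\,\frac{N_A}{n}+o(1)\quad\text{a.s.} \tag{5}
$$
When $\Delta=0$, (1) and (5) already give (i) and (ii) for every policy.

In all the remaining claims, Lemma 3.2 shows that the policy uses probability $\rho$ for all large $n$. Indeed, if $\Delta\neq0$, then $G_{n-1}$ eventually has the sign of $\Delta$ at every state, and exceeds the tolerance, if there is one, in absolute value. If $\Delta=0$, then $|G_{n-1}|\le\varepsilon_{n-1}$, which is eventually within the tolerance.

Hence $\delta_n=I_{\{U_n\le\rho\}}$ for all large $n$, and the strong law gives $N_A/n\to\rho$. Now (5) gives (ii), and (1) with bounded convergence gives (i). ∎

This completes the proof of the theorem. The operator $T$ involves the true parameters, but $\varepsilon_n$ does not, so estimates can be substituted at little cost.

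**Corollary 3.4.** *Suppose that (2) holds. Before each subject $n>d$, recompute $G_{n-1}$ from $u_0$ with $r(j)$ replaced by the mean reward $\hat r(j)$ observed on treatment $j$ (zero if there is none), and with $f_j$ replaced by any estimated distribution, chosen measurably. The conclusions of Theorem 3.3 for exact maximizers and for a constant tolerance remain valid.*

*Proof.* Treatment $A$ is given whenever $U_n\le\gamma$, and $B$ whenever $U_n>1-\gamma$. So both group sizes tend to infinity, and $\hat\Delta=\hat r(A)-\hat r(B)\to\Delta$ almost surely. Lemma 3.2, applied to the fitted model, shows that the recomputed advantage is within $\varepsilon_{n-1}$ of $\hat\Delta$ at every state. It therefore converges uniformly to $\Delta$ almost surely, and the preceding proof applies. ∎

**Remark 3.5.** One may instead read the variation bound in Lemma 3.1 of Yi and Wang (2023) as the hypothesis on the state. This reading says that the laws of the next state, from any two states and under any two admissible probabilities, differ by at most $2(1-2\gamma)$ in variation norm. It holds, for example, when the state is the latest observation. Theorem 3.3 is then true without (2), by a short form of the usual contraction estimate. With $K^{(p)}=pK_A+(1-p)K_B$ and $p$ a maximizer at $x$,
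$$
Tu(x)-Tu(x')\le\big[V^*+K^{(p)}u(x)\big]-\big[V^*+K^{(\rho)}u(x')\big]\le(1-2\gamma)\,sp(u).
$$
Thus $|G_n-\Delta|\le sp(u_n)\le(1-2\gamma)^nM$. Taking this bound as $\varepsilon_n$, the proof of Theorem 3.3 is unchanged.

## 4. Examples

We give three examples. The first explains why contraction is not available for sufficient statistics. The other two show that the qualifications in Theorem 3.3 cannot simply be removed.

**Example 4.1 (no span contraction).** Take binary responses with state $(n_A,s_A,n_B,s_B)$, the numbers of subjects and successes. Let $u=\hat\theta_A-\hat\theta_B$ with $\hat\theta_j=(s_j+1)/(n_j+2)$, the estimated effect used by Yi and Wang (2023). Then $sp(u)=2$.

When $n_A=n_B=m$, one more observation changes $u$ by at most $1/(m+3)$. Since $T0=V^*$, we have $|Tu-T0-u|\le1/(m+3)$ at these states. At $(m,m,m,0)$ and $(m,0,m,m)$ the function $u$ equals $\pm m/(m+2)$. Letting $m\to\infty$ gives $sp(Tu-T0)\ge2=sp(u-0)$. The contraction in Lemma 3.2 of that paper therefore fails for this state. Its variation bound controls the next observation, whereas contraction requires control of the next state. Theorem 3.3 above does apply.

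**Example 4.2 (equal treatments).** Let $\theta_A=\theta_B$. If $u_0=0$, then $G_n=0$ for all $n$, so $\pi'_n=1-\gamma$ is a permitted choice, and it gives $N_A/n\to1-\gamma\neq1/2$.

A rule for exact ties alone does not repair this. With the state of Example 4.1, take $u_0=n_A/(n_A+1)$. Then $G_0>0$ everywhere, and (4) gives $G_n>0$ everywhere for all $n$. The unique maximizer is always $1-\gamma$. So the limit $1/2$ is false in general for exact maximizers.

**Example 4.3 (a state that records the order).** Let $\Delta>0$, and let the state be the list of past allocations, which violates (2). Fix $C>\Delta$ and put
$$
u_0(\delta_1,\ldots,\delta_m)=C\,(1-\delta_{\lceil m/2\rceil}),
$$
with $u_0=0$ on the empty list. At a list of length $n$, the value of $u_{n-1}$ depends on $u_0$ only through the extensions of that list to length $2n-1$. On all of them $u_0=C(1-\delta_n)$. Hence
$$
u_{n-1}(\delta_1,\ldots,\delta_n)=(n-1)V^*+C(1-\delta_n),
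$$
and $G_{n-1}(X_{n-1})=\Delta-C<0$. The policy $\pi'$ uses probability $\gamma$ for every $n>d$, so (i), (ii) and (iii) all fail. Some condition on the state update is therefore necessary.

## 5. Conclusion

When the state ignores the order of the subjects, the two transition operators commute, and the advantage in value iteration converges uniformly to the difference of mean rewards. The optimality theorem of Yi and Wang (2023) then follows from the strong law, for any bounded starting function and any integrable reward. For equal treatments, the allocation limit 1/2 holds once near ties are settled by a fair coin, and can fail otherwise. The argument also covers value iteration with estimated parameters. We have not analyzed the closed-form approximation to $u_n$ used in the simulations of that paper, which is not part of its theorem.

## Appendix A. Proof of Lemma 3.2

Exchanging the labels $A$ and $B$ leaves $u_n$ unchanged and reverses the signs of $G_n$ and $\Delta$. It therefore suffices to bound $c_n=\inf_xG_n(x)$ from below. By the definition of $G_0$, we have $c_0\ge\Delta-M$.

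Suppose that $G_m\ge c$ for a constant $c$. Since $c=\varphi(c)+\psi(c)$ and both functions have slope at least $\gamma$, (4) gives
$$
G_{m+1}-c=K_A[\varphi(G_m)-\varphi(c)]+K_B[\psi(G_m)-\psi(c)]\ge\gamma(K_A+K_B)(G_m-c)\ge0 .
$$
So $c_n$ is nondecreasing, and the inequality can be iterated. Applying it $L$ times with $c=c_m$,
$$
\begin{aligned}
G_{m+L}-c_m&\ge\gamma^L(K_A+K_B)^L(G_m-c_m)\\
&\ge\gamma^L\sum_{i=0}^LK_A^iK_B^{L-i}(G_m-c_m)\\
&=\gamma^L\big[(L+1)(\Delta-c_m)+K_A^{L+1}u_m-K_B^{L+1}u_m\big]\\
&\ge\gamma^L\big[(L+1)(\Delta-c_m)-M\big].
\end{aligned}
$$
The second line drops nonnegative terms from the expansion. The third substitutes $G_m=\Delta+(K_A-K_B)u_m$, after which the sum telescopes by (3). The fourth uses $sp(u_m)\le M$.

Consequently, $c_m<\Delta-2M/(L+1)$ implies $c_{m+L}\ge c_m+\gamma^LM$. Let $k=\lceil\gamma^{-L}\rceil$. If $c_{kL}<\Delta-2M/(L+1)$, then the same inequality holds for every earlier term, and so
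$$
c_{kL}\ge c_0+k\gamma^LM\ge\Delta,
$$
a contradiction. Hence $c_n\ge c_{kL}\ge\Delta-2M/(L+1)$ for all $n\ge kL$. ∎
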